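# One Witness per Row: A Simpler Proof of the Ada-Sketch Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Adaptive Count-Min Sketch (Ada-CMS) of Shrivastava, König and Bilenko estimates the count of an item at a given time in a stream of nonnegative updates, with an error bound that is tighter for recent times. The known proof follows the Count-Min analysis: it computes the expected error of a row, converts that into a tail bound, and amplifies over the rows. We replace these three stages by a single double count. We sample one key for each row and estimate, in two ways, the probability that every sampled key collides with the query. With the usual independently drawn hash functions, this proves the point-query theorem with the same width, depth, error and confidence. The argument also covers dependent rows, provided that they satisfy a joint collision bound.

## 1. INTRODUCTION AND MOTIVATION

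When a summary of a stream has to make errors, it is often preferable to make them about the distant past. Ada-CMS [11] arranges this by a small change to the Count-Min Sketch [3]. An update at time $t$ is multiplied by a growing weight $f(t)$, and the answer to a query about time $t$ is divided by the same weight. Weights of this kind appeared earlier in the forward decay model [4].

The main result of [11], its Theorem 1, bounds the resulting error for any fixed point query. The simplest earlier proof we know is the textbook Count-Min argument together with the Cauchy–Schwarz inequality. Quoting the Count-Min theorem would shorten the text, but would only move the work elsewhere. A simpler proof therefore has to simplify the Count-Min argument itself.

**Our Contributions:** We prove Theorem 1 of [11] from the definition of the sketch, for nonnegative updates and independently drawn universal hash functions. The whole probabilistic argument is the line

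$$\epsilon^d\,\Pr(\text{the sketch fails})\;\le\;\Pr(\text{all } d \text{ sampled keys collide with the query})\;\le\;w^{-d},$$

where $w$ is the width and $d$ is the depth. We use no indicator variables, compute no expected error, and never bound the failure probability of an individual row. The earlier proof is already short, so the saving is one of steps more than of length. The sampling idea is adapted from Impagliazzo and Kabanets [6], as described in Section 3.1.

## 2. REVIEW

### 2.1 Notation

Items belong to $\{1,\dots,N\}$ and times to $\{0,\dots,T\}$. A *key* is an (item, time) pair. The total increment to item $i$ at time $t$ is $c_i^t\ge 0$, and

$$C^t=\sum_{i=1}^N c_i^t,\qquad \mathcal M_2^T=\sum_{t=0}^T (C^t)^2 .$$

The sequence $f$ is nonnegative and nondecreasing. Since a query divides by $f(t)$, we require $f(t)>0$ at the queried time. The stream and the query are fixed before the hash functions are drawn. Throughout, $\epsilon>0$ and $0<\delta<1$.

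### 2.2 Adaptive Count-Min Sketch (Ada-CMS)

The sketch is a $d\times w$ array $M$, initially zero. Row $k$ has a hash function $h_k$ from keys to its $w$ cells. An increment $c$ to item $i$ at time $t$ adds $f(t)c$ to $M(k,h_k(i,t))$ for every $k$. A query for $(i,t)$ returns

$$\widehat{c_i^t}=\min_{1\le k\le d}\frac{M(k,h_k(i,t))}{f(t)} .$$

The functions $h_1,\dots,h_d$ are drawn independently. Each is *universal*, meaning that any two distinct keys collide with probability at most $1/w$. This includes the setting of [3, 11], where the rows are drawn independently from a pairwise independent family (see Appendix A).

### 2.3 Existing Proofs

The argument of Cormode and Muthukrishnan [3] has three stages.

**1. Expectation:** Write the error of one row as a weighted sum of collision indicators and bound its mean.

**2. Tail bound:** Apply Markov's inequality to show that the row fails with probability at most $1/e$.

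**3. Amplification:** Multiply the failure probabilities of the rows.

The proof in [11] adds Cauchy–Schwarz to the first stage. The same three stages appear in lecture notes on Count-Min [1, 10] and in the analysis of a sketch with forward decay [2].

Estan and Varghese [5] analyze the closely related multistage filter by a pigeonhole argument: few cells in a row are heavily loaded, so the query is unlikely to land in one. That argument treats the cell of the query as independent of the loads created by the other keys. Pairwise independent hashing does not guarantee this, so it does not give the theorem at full strength.

## 3. OUR PROPOSAL: ONE WITNESS PER ROW

### 3.1 Short Detour: Tail Bounds by Sampling

Impagliazzo and Kabanets [6] prove the Chernoff bound by sampling some of the given bits and asking whether they all equal one. For a fixed sample, this is unlikely. For a fixed outcome with unusually many ones, it is much more likely. Such outcomes must therefore be rare. Linial and Luria [9] give a related elementary proof.

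For a sketch, the appropriate sample is one key per row, drawn in proportion to its weight. We call these keys *witnesses*. They belong only to the analysis, and the algorithm is unchanged.

### 3.2 Analysis

**THEOREM 1** ([11, Theorem 1]). *In the setting of Sections 2.1 and 2.2, let $w=\lceil e/\epsilon\rceil$ and $d=\lceil\ln(1/\delta)\rceil$. For any fixed query $(i,t)$, with probability at least $1-\delta$,*

$$c_i^t\;\le\;\widehat{c_i^t}\;\le\;c_i^t+\epsilon\beta^t\sqrt{\mathcal M_2^T},\qquad\text{where}\quad \beta^t=\frac{\sqrt{\sum_{s=0}^T f(s)^2}}{f(t)} .$$

*The factor $\beta^t$ is nonincreasing in $t$.*

**Intuition Behind the Proof:** The sketch fails only if, in every row, more than an $\epsilon$ fraction of the competing weight shares the cell of the query. Random witnesses then all collide with the query with probability at least $\epsilon^d$. But no fixed choice of witnesses does so with probability above $w^{-d}$.

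PROOF. Put $q=(i,t)$ and $B=\beta^t\sqrt{\mathcal M_2^T}$. Give each key $(j,s)$ the weight $f(s)c_j^s/f(t)$. The total weight is $\sum_s f(s)C^s/f(t)$, which is at most $B$ by Cauchy–Schwarz. Let $S_k$ be the set of keys $y\ne q$ with $h_k(y)=h_k(q)$. Since $q$ has weight $c_i^t$,

$$\widehat{c_i^t}-c_i^t=\min_k\ \operatorname{weight}(S_k)\;\ge\;0. \tag{1}$$

Let $F$ be the event that this error exceeds $\epsilon B$. We may assume that some key other than $q$ has positive weight, since otherwise the error is zero.

Draw $Y_1,\dots,Y_d$ from the keys other than $q$, in proportion to weight, independently of each other and of the hash functions. Then

$$\epsilon^d\Pr(F)\;\le\;\Pr(Y_k\in S_k\text{ for all }k)\;\le\;w^{-d}. \tag{2}$$

For the left inequality, fix hash functions for which $F$ occurs. Every $S_k$ has weight above $\epsilon B$ by (1), so each $Y_k$ independently lands in $S_k$ with probability above $\epsilon$.

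For the right inequality, fix the witnesses. Each $h_k$ independently sends $Y_k$ and $q$ to the same cell with probability at most $1/w$.

Hence $\Pr(F)\le(\epsilon w)^{-d}\le e^{-d}\le\delta$. Finally, $\beta^t$ is a constant divided by the nondecreasing $f(t)$. □

**Remarks on Theorem 1:** The proof works with any upper bound $B$ on the total weight. Taking the total weight itself gives the error bound $\epsilon\sum_s f(s)C^s/f(t)$. For $f\equiv1$ this is the original Count-Min guarantee [3], which is thus a special case of the proof and not an input to it.

### 3.3 Comparison with the Existing Proof

Both proofs use the description (1) of the error and one application of Cauchy–Schwarz. The three stages of Section 2.3 are replaced by the choice of witnesses and the double count (2).

The left side of (2) rests on $\Pr(A)\ge\Pr(F)\Pr(A\mid F)$, the elementary principle that also underlies Markov's inequality. In the language of moments, the middle term of (2) is the normalized expected product of the row errors, so it controls the $d$-th moment of their minimum. Larsen, Pagh and Tětek [8] prove analogous moment bounds for the median in CountSketch, by integrating tail probabilities. With witnesses, there is no moment to compute.

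Independence of the rows enters only on the right side of (2), where a single key per row is involved. We therefore get the following with no further work.

**COROLLARY 1.** *The conclusion of Theorem 1 holds for the query $q$ under any joint distribution of $h_1,\dots,h_d$ such that*

$$\Pr\big(h_k(y_k)=h_k(q)\text{ for all }k\big)\le w^{-d}\qquad\text{for all keys }y_1,\dots,y_d\ne q. \tag{3}$$

PROOF. Once the witnesses are fixed, (3) gives the right inequality of (2). No other step uses the distribution of the hash functions. □

For example, (3) holds if $h_k(y)=g(k,y)$ for a single $2d$-wise independent function $g$ with uniform values, because the $2d$ inputs $(k,q)$ and $(k,y_k)$ are distinct. Kirsch and Mitzenmacher [7] study a different way of sharing hash functions between rows.

The amplification stage of Section 2.3 can be false under (3), so our proof is not carrying out that stage implicitly. To see this, take $T=0$, $f(0)=1$, $\epsilon=1/2$, $w=6$ and $d=2$. Let there be three keys $q,y,z$ with counts $0,1,1$, so that $B=2$. Identify the cells with $\mathbb Z_6$ and put $h_1(q)=h_2(q)=0$. Choose $h_1(y),h_1(z),h_2(y),h_2(z)$ uniformly, subject to their sum being zero.

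Any three of these four values are independent and uniform, so (3) holds. A row has error above $\epsilon B=1$ exactly when it sends both $y$ and $z$ to $0$, which has probability $6^{-2}$. Both rows fail with probability $6^{-3}$, which exceeds the product $6^{-4}$.

## 4. CONCLUSIONS

The point-query guarantee of Ada-CMS follows from Cauchy–Schwarz and from estimating one collision probability in two ways. The argument keeps all the parameters of [11] and proves the classical Count-Min bound along the way. The only property of the hash functions that it needs is the joint collision bound (3).

## APPENDIX

## A. THE INDEPENDENCE ASSUMPTION

The hash functions in [11] are called pairwise independent. As is standard, this describes the family from which each row is drawn. The proof there also uses mutual independence of the rows when it multiplies their failure probabilities. If one assumed only that every two rows are independent, the theorem would be false.

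Take $T=0$, $f(0)=1$ and two keys $q,y$ with counts $0,1$, so that $B=1$. Let $\epsilon=0.6$ and $\delta=e^{-4}$, giving $w=5$ and $d=4$. With $r_1,\dots,r_4,u,v$ independent and uniform in $\mathbb Z_5$, set

$$h_k(q)=r_k,\qquad h_k(y)=r_k+u+kv .$$

Each row is a uniformly random function, and any two rows are independent. When $u=v=0$, the two keys collide in every row, and the error at $q$ is $1>\epsilon B$. This happens with probability $1/25>\delta$.
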